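\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def \d {\mathrm{d}}
\def \e {\mathrm{e}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \T {\mathcal{T}}

\title[A periodicity criterion for Ornstein-Uhlenbeck equations]
{A periodicity criterion for logarithmic convexity of fractional Ornstein-Uhlenbeck equations with invariant measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the Ornstein-Uhlenbeck equation with fractional diffusion of order $0<s<1$ in the space $L^2(\R^N,\d\mu)$, where $\mu$ is the invariant measure. The diffusion matrix $Q$ may be degenerate, the drift matrix $B$ is stable, and the Kalman condition is assumed. We prove that logarithmic convexity holds if and only if $\e^{t_0B}$ maps the range of $Q$ onto itself for some $t_0>0$. Without this periodicity, a solution can keep almost all of its norm until a prescribed time and have lost almost all of it by any prescribed later time. For $s>\frac12$, initial data bounded in $H^1_\mu$ are stably determined by measurements on a set $\omega$ if and only if periodicity holds and $\omega$ is integrally thick. The stability is then logarithmic. For $s>\frac12$ and data bounded in the domain of the generator, thick sets give logarithmic stability even without periodicity. Finally, the semigroup is never analytic, and it can converge exponentially in norm only in the periodic case, where we compute the rate.
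\end{abstract}
\maketitle

\section{Introduction}
Fix an integer $N\ge1$, a time $T>0$ and an order $s\in(0,1)$. This paper concerns the fractional Ornstein-Uhlenbeck equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t u=-\mathrm{tr}^s\left(-Q\nabla^2u\right)+Bx\cdot\nabla u, & 0<t<T,\quad x\in\R^N,\\
u\rvert_{t=0}=u_0, & x\in\R^N,
\end{cases}
\end{equation}
where $Q$ and $B$ are real matrices, $Q$ is symmetric positive semidefinite, and $\mathrm{tr}^s(-Q\nabla^2\cdot)$ has the symbol $|Q^{1/2}\xi|^{2s}$. We set $V=\operatorname{Ran}Q$ and assume throughout that
\begin{equation}\label{H}
\sigma(B)\subset\{z\in\mathbb C:\operatorname{Re}z<0\},\qquad V+BV+\dots+B^{N-1}V=\R^N. \tag{H}
\end{equation}
The first condition provides a unique invariant probability measure $\mu$, see \cite{SY}. The second is the Kalman condition. We work in $L^2_\mu=L^2(\R^N,\d\mu)$, with norm $\|\cdot\|_\mu$, and we ask two questions about the recovery of $u_0$.
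\begin{align*}
&\textbf{Logarithmic convexity: }\text{given } 0<t<T, \text{ is there } \vartheta>0 \text{ such that}\\
&\hspace{3cm}\|u(t)\|_\mu\le K\|u_0\|_\mu^{1-\vartheta}\|u(T)\|_\mu^{\vartheta}\quad\text{for all } u_0\,?\\
&\textbf{Stability: }\text{for which sets }\omega\subset\R^N\text{ does } u\rvert_{(0,T)\times\omega} \text{ control } \|u_0\|_\mu,\\
&\hspace{3cm}\text{under an a priori bound on } u_0\,?
\end{align*}

For positive definite $Q$, logarithmic convexity and logarithmic stability are known in two neighboring settings:
\begin{itemize}
\item for $s=1$ in $L^2_\mu$, where the semigroup is analytic and the theory of \cite{KP} applies, see \cite{ACM,CM};
\item in $L^2(\R^N,\d x)$, where one can use the Plancherel theorem, see \cite{CM1} for $s=1$ and \cite{CM} for fractional orders (with $s>\frac12$ for stability).
\end{itemize}
A survey is given in \cite{Ch}. Chorfi and Maniar end \cite{CM} with two problems. One is to allow a degenerate matrix $Q$. The other is to decide whether the fractional semigroup is analytic on $L^2_\mu$, with the aim of obtaining stability in that space.

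The related control theory has been developed for the Lebesgue measure. Observability of \eqref{eq} from thick sets for $s>\frac12$ is due to Alphonse and Bernier \cite{AB}. Integral thickness was introduced in \cite{BEP}, and Alphonse and Martin \cite{AM} showed that it characterizes weak observability when $s=1$. Their proof uses analyticity in time, which they point out is not available for fractional equations with drift. In $L^2_\mu$, the semigroup is not compact \cite{Sar}. Poincar\'e inequalities are proved in \cite{RW,AFP} under a hypothesis on the L\'evy measure which, given \eqref{H}, forces $Q$ to be invertible. Decay estimates can also be drawn from second quantization \cite{Pe}.

We show that both questions are governed by one algebraic condition:
\begin{equation}\label{P}
\e^{t_0B}V=V\quad\text{for some } t_0>0. \tag{P}
\end{equation}
Under \eqref{H}, the results are as follows.
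\begin{itemize}
\item For $0<s<1$, logarithmic convexity holds if and only if \eqref{P} holds. Without \eqref{P}, no modulus of continuity can replace the power $\vartheta$, even for data with any number of derivatives bounded in $L^2_\mu$ (Theorem \ref{thmlc}).
\item For $\frac12<s<1$, stability on balls of $H^1_\mu$ holds if and only if \eqref{P} holds and $\omega$ is integrally thick. It is then logarithmic (Theorem \ref{thmst}). On balls of the domain of the generator, thick sets give logarithmic stability without \eqref{P} (Theorem \ref{thmdom}).
\item For $0<s<1$, the semigroup is never analytic. Without \eqref{P}, its norm on functions of mean zero equals $1$ at all times. With \eqref{P}, the exponential rate of this norm is explicit, and may be zero (Theorem \ref{thmdec}).
\end{itemize}
Condition \eqref{P} always holds for invertible $Q$. For the fractional Kramers equation with a harmonic potential, it means that all modes are underdamped and have commensurable frequencies (Example \ref{exk}).

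Here is the mechanism. The underlying process typically reaches a distant point by one large jump in a direction of $V$, followed by transport along the drift. If \eqref{P} fails, there are regions in which the position reveals how long ago the jump occurred. An initial datum supported in such a region survives for exactly that length of time.

Section \ref{sec2} contains the estimates on $\mu$ that replace the Plancherel theorem. Logarithmic convexity is treated in Section \ref{sec3}, stability in Section \ref{sec4}, and analyticity and decay in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $A_*\eta$ for the image of a measure $\eta$ under a matrix $A$, and $|\eta|$ for its mass. We set $w_n(x)=(1+|x|)^{-n}$.

\subsection{The fractional Ornstein-Uhlenbeck semigroup}
Let $r=\dim V$ and let $\d_Vy$ be the Lebesgue measure on $V$. There is a symmetric measure $\nu$ on $V\setminus\{0\}$ such that
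\begin{equation}\label{nu}
|Q^{1/2}\xi|^{2s}=\int(1-\cos\xi\cdot y)\,\d\nu(y),\qquad \d\nu(y)\asymp|y|^{-r-2s}\,\d_Vy.
\end{equation}
For $0\le t\le\infty$, define
$$m_t=\int_0^t(\e^{\tau B})_*\nu\,\d\tau,\qquad \psi_t(\xi)=\int(1-\cos\xi\cdot y)\,\d m_t(y)=\int_0^t|Q^{1/2}\e^{\tau B^\top}\xi|^{2s}\,\d\tau.$$
By \eqref{H}, $m:=m_\infty$ is a L\'evy measure, and
$$\beta(t):=\min_{|\xi|=1}\psi_t(\xi)>0\qquad\text{for } t>0.$$
Moreover, $m(RE)=R^{-2s}m(E)$ for $R>0$.

Given a symmetric L\'evy measure $m'$, let $\mu[m']$ be the probability measure with Fourier transform $\exp(-\int(1-\cos\xi\cdot y)\,\d m')$. Put $\mu_t=\mu[m_t]$. The solution of \eqref{eq} is
\begin{equation}\label{mehler}
u(t,x)=\T(t)u_0(x)=(\mu_t*u_0)(\e^{tB}x).
\end{equation}
The invariant measure is $\mu=\mu[m]$, because
\begin{equation}\label{split}
m=m_t+(\e^{tB})_*m.
\end{equation}
The operators $\T(t)$ form a $C_0$-semigroup of contractions on $L^1_\mu$ and on $L^2_\mu$. The generator on $L^2_\mu$ is denoted by $\mathcal A$.

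We represent $\mu_t$ as a mixture of Gaussian measures. For a matrix $A\ge0$, let $G_A$ be the Gaussian measure with Fourier transform $\e^{-A\xi\cdot\xi}$. If $A$ is invertible, its density is
$$g_A(y)=(4\pi)^{-N/2}(\det A)^{-1/2}\,\e^{-A^{-1}y\cdot y/4}.$$
Let $S$ be the $s$-stable subordinator, so that $\E\,\e^{-zS_t}=\e^{-tz^s}$, and let $S(I)$ be its increment over an interval $I$. Comparing Fourier transforms gives
$$\mu_t=\E\,G_{\Sigma_t},\qquad \Sigma_t=\int_0^t\e^{\tau B}Q\e^{\tau B^\top}\,\d S_\tau.$$

\begin{lemma}\label{lemsig}
Let $I_j=[\frac{2j-1}{2N},\frac jN]$ for $1\le j\le N$, and $a=2N-2+\frac1s$. There is $t_*\in(0,1]$ such that
\begin{equation}\label{siglow}
\Sigma_t\,\xi\cdot\xi\ge c\,t^{2N-2}\min_jS(tI_j)\,|\xi|^2,\qquad 0<t\le t_*.
\end{equation}
For all $0<t\le\infty$ and all integers $k\ge1$,
\begin{equation}\label{sigmom}
\E\|\Sigma_t^{-1}\|^k\le\left(C\min(t,1)^{-a}\right)^k(k!)^{\frac1s-1}.
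\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_j\in I_j$. By the Cayley-Hamilton theorem,
$$Q^{1/2}\e^{t\sigma_jB^\top}\xi=\sum_{k=0}^{N-1}\Big(\frac{\sigma_j^k}{k!}+O(t)\Big)\,t^kQ^{1/2}(B^\top)^k\xi,$$
with scalar coefficients. The points $\sigma_j$ are uniformly separated, so the matrix of coefficients has a uniformly bounded inverse for small $t$. The Kalman condition then gives $\sum_j|Q^{1/2}\e^{t\sigma_jB^\top}\xi|^2\ge ct^{2N-2}|\xi|^2$. Choosing $\sigma_j$ to minimize the $j$th term proves \eqref{siglow}.

Next, $S(tI_j)$ has the law of $(t/2N)^{1/s}S_1$, and $\E S_1^{-k}=\Gamma(1+k/s)/k!$. This gives \eqref{sigmom} for $t\le t_*$. The other values of $t$ follow because $\Sigma_t$ increases with $t$.
\end{proof}

In particular, $\mu$ has the even, bounded, continuous and positive density $\rho=\E\,g_{\Sigma_\infty}$. The next estimate is a complex version of the Harnack inequalities obtained by subordination in \cite{GRW}.

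\begin{lemma}\label{lement}
Let $s>\frac12$ and $q=\frac{s}{2s-1}$. For $t>0$ and bounded measurable $f$, the function $\mu_t*f$ extends to an entire function. For $x\in\R^N$ and $z\in\mathbb C^N$,
$$|(\mu_t*f)(x+z)|^2\le C\exp\left(C\min(t,1)^{-aq}|z|^{2q}\right)(\mu_t*|f|^2)(x).$$
\end{lemma}

\begin{proof}
A Gaussian integration gives $\int|g_A(y+z)|^2g_A(y)^{-1}\d y=\exp(\frac12A^{-1}z\cdot\bar z)$. By the Cauchy-Schwarz inequality,
$$\Big(\E\int|f(x-y)|\,|g_{\Sigma_t}(y+z)|\,\d y\Big)^2\le(\mu_t*|f|^2)(x)\;\E\,\e^{\frac12\|\Sigma_t^{-1}\||z|^2}.$$
Expand the exponential and use \eqref{sigmom}, together with $\sum_kX^k(k!)^{-1/q}\le C\e^{CX^q}$. The resulting bound is locally uniform in $z$, so it also proves holomorphy.
\end{proof}

\subsection{The invariant density}
The measure $m$ may be singular, and the decay of a stable density can then depend on the direction, see \cite{Wa}. Nevertheless, $\rho$ has the following properties.

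\begin{proposition}\label{proprho}
Let $n=N+2sN$. Then
\begin{equation}\label{rho}
\rho\ge c\,w_n,\qquad \rho(x+y)\le C(1+|y|)^n\rho(x),\qquad \rho*\rho\le C\rho.
\end{equation}
For each $t_1>0$, we have $\mu_t\le C\mu$ uniformly in $t\ge t_1$. For each integer $\ell\ge1$,
\begin{equation}\label{comp}
\mu[m']*\rho\asymp\rho\quad\text{uniformly over symmetric measures } 0\le m'\le\ell m.
\end{equation}
\end{proposition}

\begin{proof}
To a jump of $S$ of size $z$ at time $\tau$, associate the matrix $z\,\e^{\tau B}Q\e^{\tau B^\top}$. These matrices form a Poisson process whose sum is $\Sigma_\infty$. Its intensity $\Lambda$ is the image of $c_sz^{-1-s}\d z\,\d\tau$. Hence $\int\min(1,\|A\|)\,\d\Lambda<\infty$, and
\begin{equation}\label{hom}
\int F(\lambda A)\,\d\Lambda(A)=\lambda^s\int F(A)\,\d\Lambda(A),\qquad\lambda>0,\quad F\ge0.
\end{equation}

\emph{Step 1: large jumps.} Define the finite measures
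$$J=\int_{\|A\|>1}G_A\,\d\Lambda(A),\qquad \Theta=\sum_{k=0}^NJ^{*k},\qquad \kappa=\e^{-|J|}\sum_{k=0}^\infty\frac{J^{*k}}{k!}.$$
We claim that $J^{*(N+1)}\le C\Theta$. Let $A=A_0+\dots+A_N$ with $A_i\ge0$, and write each $A_i$ as a sum of $N$ matrices $vv^\top$. Among all these vectors $v$, choose a basis of $\operatorname{Ran}A$ of maximal volume. Let $I$ be the set of indices $i$ from which the basis was drawn, and $A_I=\sum_{i\in I}A_i$. Then $|I|\le N$.

By Cramer's rule, each $v$ has coordinates in $[-1,1]$ in this basis, so $vv^\top\le NA_I$. With $\lambda=N^2(N+1)$, we obtain $A\le\lambda A_I\le\lambda A$. Comparing densities on $\operatorname{Ran}A$ gives $G_A\le\lambda^{N/2}G_{\lambda A_I}$. We sum over all possible $I$ and integrate over $\|A_i\|>1$. By \eqref{hom},
$$J^{*(N+1)}\le\lambda^{N/2}\sum_{|I|\le N}|J|^{N+1-|I|}\lambda^{s|I|}J^{*|I|}\le C\Theta.$$
Thus $J*\Theta\le C\Theta$ and $J^{*k}\le C^k\Theta$. It follows that $\kappa\asymp\Theta$ and $\kappa*\kappa\le C\kappa$.

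\emph{Step 2: small jumps.} Let $t_1\le t\le\infty$, and let $\Sigma_t'$ be the part of $\Sigma_t$ made of matrices of norm at most $1$. Then $\mu_t$ has the density $\rho_t'*\kappa_t$, where $\rho'_t=\E\,g_{\Sigma'_t}$, $\kappa_t\le\e^{|J|}\kappa$ and $\kappa_\infty=\kappa$.

All moments of $\|\Sigma'_t\|$ are bounded uniformly in $t$. The same is true of $\|(\Sigma_t')^{-1}\|$ by \eqref{sigmom}, since $\Sigma_t=\Sigma_t'$ on an event independent of $\Sigma'_t$ with probability at least $\e^{-|J|}$. From $g_A\le C\|A^{-1}\|^{N/2}(1+\|A\|)^{n/2}w_n$ we get $\rho'_t\le Cw_n$. So the density of $\mu_t$ is at most $Cw_n*\kappa$.

\emph{Step 3: lower bound.} Let $R\ge1$. Consider the event that $R^2\le S(t_*I_j)\le2R^2$ for every $j$, and that the remaining times contribute to $\Sigma_\infty$ a matrix of norm at most a large fixed constant. Its probability is at least $cR^{-2sN}$. On this event, all eigenvalues of $\Sigma_\infty$ are comparable to $R^2$, by \eqref{siglow}. Hence $\rho(x)\ge cR^{-n}$ for $|x|\le R$, that is, $\rho\ge cw_n$.

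\emph{Step 4: conclusion.} The previous steps give
$$w_n*\kappa\le C\rho*\kappa=C\rho'_\infty*\kappa*\kappa\le C\rho\le Cw_n*\kappa.$$
Therefore $\rho\asymp w_n*\kappa$ and $\mu_t\le C\mu$. The last two inequalities in \eqref{rho} follow from the same inequalities for $w_n$ and from $\kappa*\kappa\le C\kappa$.

The measures $\mu[m']$ with $m'\le\ell m$ are tight, since their Fourier transforms are at least $\e^{-\ell\psi_\infty}$. So \eqref{rho} gives $\mu[m']*\rho\ge c\rho$. Applying this to $\ell m-m'$, we get
$$c\,\mu[m']*\rho\le\mu[m']*\mu[\ell m-m']*\rho=\rho^{*(\ell+1)}\le C\rho.\qedhere$$
\end{proof}

For a finite symmetric measure $\eta\ge0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\|\eta*f\|_\mu^2\le|\eta|\int|f|^2\,(\eta*\rho)\,\d x.
\end{equation}
We use this to separate the large jumps. For $R\ge1$, set
$$\psi_t^R(\xi)=\int_{|y|\le R}(1-\cos\xi\cdot y)\,\d m_t(y),\qquad \mathcal L_t^Rf=\int_{|y|>R}\big(f(\cdot+y)-f\big)\,\d m_t(y),$$
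and $\eta_R=\mathbf 1_{\{|y|>R\}}m+m(\{|y|>R\})\,\delta_0$. Then, for all $t$,
\begin{equation}\label{large}
\mu_t*f=\e^{\mathcal L_t^R}\e^{-\psi_t^R(D)}f,\qquad|\mathcal L_t^Rf|\le\eta_R*|f|,\qquad\|\eta_R*f\|_\mu\le CR^{-s}\|f\|_\mu.
\end{equation}
The last bound follows from \eqref{cs} and \eqref{comp}, because $|\eta_R|=CR^{-2s}$ and $\eta_R\le\eta_1\le C\mu[\mathbf 1_{\{|y|>1\}}m]$.

\begin{lemma}\label{lemmult}
For any integer $k>N+\frac n2$ and $\chi\in C_b^k(\R^N)$, we have $\|\chi(D)f\|_\mu\le C\|\chi\|_{C_b^k}\|f\|_\mu$.
\end{lemma}

\begin{proof}
Let $\mathbf 1_j$ be the indicator function of $j+[0,1)^N$, $j\in\mathbb Z^N$. Multiplication by $\chi$ is bounded on $H^k(\R^N)$. By translation invariance, $\mathbf 1_i\chi(D)\mathbf 1_j$ therefore has norm at most $C\|\chi\|_{C_b^k}w_k(i-j)$ on $L^2(\d x)$. By \eqref{rho}, its norm on $L^2_\mu$ is at most $C\|\chi\|_{C_b^k}w_{k-n/2}(i-j)$. Young's inequality on $\mathbb Z^N$ concludes the proof.
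\end{proof}

\subsection{Data far from the origin}
By \eqref{split}, the operators $U_t\varphi=\varphi(\e^{tB}\cdot)$, $t\ge0$, are contractions on $L^2_m=L^2(\R^N\setminus\{0\},\d m)$. They describe the semigroup at infinity.

\begin{lemma}\label{lemfar}
For $\varphi\in C_c^\infty(\R^N\setminus\{0\})$, put $\varphi_R=R^s\varphi(\cdot/R)$. As $R\to\infty$,
$$\|\varphi_R\|_\mu\to\|\varphi\|_{L^2_m},\qquad\|\varphi_R\|_{L^1_\mu}=O(R^{-s}),\qquad\|\partial^\alpha\varphi_R\|_\mu\to0\quad(\alpha\ne0),$$
and $\|\T(t)\varphi_R-(U_t\varphi)_R\|_\mu\to0$ for each $t\ge0$.
\end{lemma}

\begin{proof}
The image of $\mu$ under $x\mapsto x/R$ is $\mu[R^{-2s}m]$. Moreover, $\varepsilon^{-1}\mu[\varepsilon m]\to m$ vaguely on $\R^N\setminus\{0\}$ as $\varepsilon\to0$, see \cite[Corollary 8.9]{Sato}. This gives the first three assertions. The function $\T(t)\varphi_R-(U_t\varphi)_R$ is $O(R^{-s})$ in $L^1_\mu$, and its supremum norm is at most
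$$R^s\int\|\varphi(\cdot-y/R)-\varphi\|_\infty\,\d\mu_t(y)=o(R^s).$$
Hence it tends to zero in $L^2_\mu$.
\end{proof}

\section{Logarithmic convexity in the space \texorpdfstring{$L^2_\mu(\R^N)$}{L2}}\label{sec3}
Formula \eqref{mehler} consists of a convolution and a transport. The convolution always satisfies a logarithmic convexity estimate.

\begin{proposition}\label{propconv}
For each $T>0$, there are $K,c>0$, with $c\beta(T)\le\frac12$, such that
$$\|\mu_t*f\|_\mu\le K\|f\|_\mu^{1-c\beta(t)}\|\mu_T*f\|_\mu^{c\beta(t)},\qquad0\le t\le T,\quad f\in L^2_\mu.$$
\end{proposition}

\begin{proof}
Write $\phi_t=\psi_t^1$. By \eqref{large}, the operators $\e^{\pm\mathcal L_t^1}$ are uniformly bounded. Thus $\|\mu_t*f\|_\mu\asymp\|\e^{-\phi_t(D)}f\|_\mu$.

The derivatives of $\phi_t$ of each order at least two are bounded uniformly in $t$. The Cauchy-Schwarz inequality gives $|\nabla\phi_t|^2\le C\phi_t$. Hence $|\partial^\alpha\e^{-\phi_t}|\le C_\alpha\e^{-\phi_t/2}$. We also have
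$$\beta(t)|\xi|^{2s}-C\le\phi_t(\xi)\le C|\xi|^{2s}.$$
Take $\chi\in C_c^\infty(\R^N)$ equal to $1$ on the unit ball, and let $\chi_\lambda=\chi(\cdot/\lambda)$ for $\lambda\ge1$. We decompose
$$\e^{-\phi_t}=\big(\chi_\lambda\e^{\phi_T-\phi_t}\big)\,\e^{-\phi_T}+(1-\chi_\lambda)\,\e^{-\phi_t}.$$
Assume $\|f\|_\mu=1$ and put $d=\|\mu_T*f\|_\mu$. Lemma \ref{lemmult} yields
$$\|\mu_t*f\|_\mu\le C\big(\e^{C_0\lambda^{2s}}d+\e^{-\beta(t)\lambda^{2s}/2}\big),$$
where we may take $C_0\ge\beta(T)$.

If $0<d<1$, the choice $\lambda^{2s}=1+|\log d|/(2C_0)$ gives the bound $C(d^{1/2}+d^{\beta(t)/(4C_0)})$. This is the claim with $c=1/(4C_0)$. If $d=0$, let $\lambda\to\infty$. If $d\ge1$, use $\|\mu_t*f\|_\mu\le C$, which follows from \eqref{cs} and \eqref{comp}.
\end{proof}

Condition \eqref{P} enters through the transport.

\begin{lemma}\label{lemper}
If \eqref{P} holds, then $(\e^{tB})_*\mu\asymp\mu$ uniformly for $0\le t\le T$.
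\end{lemma}

\begin{proof}
The matrix $\e^{-t_0B}$ restricts to an automorphism of $V$. By \eqref{nu}, $(\e^{-t_0B})_*\nu\le C\nu$, and hence $(\e^{-t_0B})_*m\le Cm$. The measure $(\e^{-tB})_*m$ increases with $t$, by \eqref{split}. So there is $\ell$ such that $m':=(\e^{-tB})_*m-m$ satisfies $0\le m'\le\ell m$ for all $t\in[0,T]$. By \eqref{comp}, $(\e^{-tB})_*\mu=\mu[m']*\mu\asymp\mu$. Now apply $\e^{tB}$.
\end{proof}

When \eqref{P} fails, the next lemma provides sets that reveal the time of a large jump. The main difficulty is that almost every trajectory leaving $V$ may still return to $V$ infinitely often. In that case we use trajectories that are almost tangent to $V$.

\begin{lemma}\label{lemaper}
Assume that \eqref{P} fails. Let $0<\delta<t_1$ and $\eta>0$. There is a compact set $E\subset\R^N\setminus\{0\}$ such that $h(\tau)=\nu(\e^{-\tau B}E)$ satisfies
\begin{equation}\label{conc}
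\int_{-t_1}^{-\delta}h\,\d\tau+\int_\delta^\infty h\,\d\tau<\eta\int_{-\delta}^\delta h\,\d\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V^\perp$, and $Z(\tau)=\Pi\e^{\tau B}\rvert_V$. By assumption, $Z(\tau)\ne0$ for all $\tau\neq0$. Also $Z'(0)=\Pi B\rvert_V\ne0$, since $V$ is not $B$-invariant. Put $V_1=\ker Z'(0)$.

Call $y\in V$ \emph{wandering} if $Z(\tau)y\ne0$ for all $\tau\ne0$. Suppose that almost every $y\in V$ is wandering. Choose a compact set $K$ of such points with $\nu(K)>0$, and let $E=\bigcup_{|\sigma|\le\delta}\e^{\sigma B}K$. Then $h=\nu(K)\mathbf 1_{[-\delta,\delta]}$, and \eqref{conc} holds. This covers the first two of the following three cases.

\emph{Case 1: $Z(\tau)$ has rank at least two for some $\tau$.} By analyticity, this holds outside a discrete set of times. Each nonzero exceptional time accounts only for a proper subspace of $V$. Near any other nonzero time, the set $\{(\tau,y):Z(\tau)y=0\}$ lies in a submanifold of $\R\times V$ of dimension $r-1$. Its projection on $V$ is a null set. So almost every point is wandering.

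In the remaining cases $Z(\tau)$ has rank at most one for all $\tau$. Then $Z'(0)=\lim_{\tau\to0} Z(\tau)/\tau$ has rank one, and $V_1$ is a hyperplane of $V$.

\emph{Case 2: $BV_1\subset V_1$.} Here $\ker Z(\tau)=V_1$ for $\tau\ne0$, so all points of $V\setminus V_1$ are wandering.

\emph{Case 3: $BV_1\not\subset V_1$.} Since $BV_1\subset V$, we have $V=V_1+BV_1$. Let $b^*=\max\{-\operatorname{Re}z:z\in\sigma(B)\}$. Let $F\ne\R^N$ be the real invariant subspace associated with the eigenvalues satisfying $-\operatorname{Re}z<b^*$. If $V_1$ were contained in $F$, so would be $V$, contradicting the Kalman condition. Hence there is a closed ball $K$, centered at a point of $V_1$, which does not meet $F$. For small $\varepsilon>0$, set
$$E_\varepsilon=\{x\in K:|\Pi x|\le\varepsilon\},\qquad h_\varepsilon(\tau)=\nu(\e^{-\tau B}E_\varepsilon).$$

We first estimate the contribution of times near zero. Let $K'$ be the concentric ball of half the radius. For $y\in K'\cap V$ and $|\tau|\le1$, we have $|\Pi\e^{\tau B}y|\le|\tau||\Pi By|+C\tau^2$. Thus $\e^{\tau B}y\in E_\varepsilon$ whenever $|\Pi By|\ge\sqrt\varepsilon$ and $|\tau|\le c\varepsilon/|\Pi By|$. The quantity $|\Pi By|$ is proportional to the distance from $y$ to $V_1$. Therefore
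\begin{equation}\label{near}
\int_{-\delta}^\delta h_\varepsilon\,\d\tau\ge c\varepsilon\int_{K'\cap V\cap\{|\Pi By|\ge\sqrt\varepsilon\}}\frac{\d_Vy}{|\Pi By|}\ge c\,\varepsilon\log\frac1\varepsilon.
\end{equation}

We now turn to the other times. The measure $(\e^{\tau B})_*\nu$ is carried by $W_\tau=\e^{\tau B}V$, with density at most $C\|\e^{-\tau B}\|^r|\e^{-\tau B}x|^{-r-2s}$. Since $K\cap F=\emptyset$, we have, for $\tau\ge0$ and $x\in K$,
$$\|\e^{-\tau B}\|\le C(1+\tau)^N\e^{b^*\tau},\qquad|\e^{-\tau B}x|\ge c(1+\tau)^{-N}\e^{b^*\tau}.$$
Put $d(\tau)=\|\Pi\rvert_{W_\tau}\|$. The set $E_\varepsilon\cap W_\tau$ lies in a slab of $W_\tau$ of width $2\varepsilon/d(\tau)$. Consequently,
\begin{equation}\label{hup}
h_\varepsilon(\tau)\le C\e^{-sb^*\tau}\min\big(1,\varepsilon/d(\tau)\big),\qquad\tau\ge-t_1.
\end{equation}

The number $d(\tau)$ is the distance from $W_\tau$ to $V$ in the gap metric on $r$-dimensional subspaces. For $|\sigma|\le1$, the maps $\e^{\sigma B}$ are uniformly Lipschitz in this metric, and $d(\sigma)\asymp\|Z(\sigma)\|\ge c|\sigma|$. The triangle inequality through $W_{\tau+\sigma}$ gives
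$$c|\sigma|\le d(\sigma)\le Cd(\tau)+d(\tau+\sigma),\qquad\tau\in\R,\quad|\sigma|\le1.$$
So if $\tau_I$ minimizes $d$ on a closed interval $I$ of length one, then $d(\tau)\ge c|\tau-\tau_I|$ on $I$. It follows that $\int_I\min(1,\varepsilon/d)\,\d\tau\le C\varepsilon\log\frac1\varepsilon$, with $C$ independent of $I$. Moreover, $d$ is bounded below by a positive constant on each compact subset of $\R\setminus\{0\}$. By \eqref{hup}, for every $t_2>\delta$,
$$\int_{-t_1}^{-\delta}h_\varepsilon\,\d\tau+\int_\delta^\infty h_\varepsilon\,\d\tau\le C(t_2)\,\varepsilon+C\e^{-sb^*t_2}\,\varepsilon\log\frac1\varepsilon.$$
In view of \eqref{near}, we obtain \eqref{conc} by choosing first $t_2$ large and then $\varepsilon$ small.
\end{proof}

We can now prove the main theorem of the paper.

\begin{theorem}\label{thmlc}
Let $0<s<1$ and $T>0$, and assume \eqref{H}.
\begin{itemize}
\item[(i)] If \eqref{P} holds, there are $K,c>0$ such that, for all $u_0\in L^2_\mu$,
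\begin{equation}\label{lc}
\|u(t)\|_\mu\le K\|u_0\|_\mu^{1-c\beta(t)}\|u(T)\|_\mu^{c\beta(t)},\qquad0\le t\le T.
\end{equation}
\item[(ii)] If \eqref{P} fails, then for every $t\in(0,T)$ there are $f_k\in C_c^\infty(\R^N)$ such that
$$\|f_k\|_\mu=1,\qquad\|\T(t)f_k\|_\mu\to1,\qquad\|\T(T)f_k\|_\mu\to0,$$
and $\|\partial^\alpha f_k\|_\mu\to0$ for every $\alpha\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{mehler} and Lemma \ref{lemper}, $\|u(t)\|_\mu\asymp\|\mu_t*u_0\|_\mu$ on $[0,T]$. Apply Proposition \ref{propconv}.

(ii) Use Lemma \ref{lemaper} with $t_1=\frac{T+t}2$ and $\delta=\frac{T-t}2$. Let $\varphi$ be the indicator function of $\e^{t_1B}E$. For $\sigma\ge0$,
$$\|U_\sigma\varphi\|_{L^2_m}^2=m\big(\e^{(t_1-\sigma)B}E\big)=\int_{\sigma-t_1}^\infty h(\tau)\,\d\tau.$$
For $\sigma=0,t,T$, the lower limit equals $-t_1,-\delta,\delta$, respectively. So \eqref{conc} gives
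$$\|U_t\varphi\|_{L^2_m}^2>(1-\eta)\|\varphi\|_{L^2_m}^2,\qquad\|U_T\varphi\|_{L^2_m}^2<\eta\|\varphi\|_{L^2_m}^2.$$
By density, these strict inequalities also hold for some $\varphi\in C_c^\infty(\R^N\setminus\{0\})$. Take $\eta=1/k$ and $f_k=\varphi_R/\|\varphi_R\|_\mu$. By Lemma \ref{lemfar}, we may choose $R$ so large that $\|\T(t)f_k\|^2_\mu>1-\frac1k$, $\|\T(T)f_k\|_\mu^2<\frac1k$, and $\|\partial^\alpha f_k\|_\mu<\frac1k$ for $1\le|\alpha|\le k$.
\end{proof}

\begin{example}
If $Q$ is positive definite, then \eqref{P} holds and $\beta(t)\ge ct$ on $[0,T]$. Thus \eqref{lc} is the counterpart in $L^2_\mu$ of \cite[Proposition 1]{CM}.
\end{example}

\begin{example}\label{exk}
On $\R^d_x\times\R^d_v$, consider the fractional Kramers operator
$$-(-\Delta_v)^s+v\cdot\nabla_x-(Hx+2\zeta v)\cdot\nabla_v,$$
where $\zeta>0$ and $H$ is symmetric with eigenvalues $k_1,\dots,k_d>0$. Then \eqref{H} holds with $V=\{x=0\}$. Condition \eqref{P} asks that the solutions of $x_j''+2\zeta x_j'+k_jx_j=0$, $x_j(0)=0$, $x_j'(0)=1$, have a common positive zero. Hence logarithmic convexity holds exactly when $k_j>\zeta^2$ for all $j$ and the numbers $\sqrt{k_j-\zeta^2}$ have rational ratios.
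\end{example}

\begin{remark}
The obstruction in (ii) needs both the fractional order and the invariant measure. In $L^2(\d x)$, the proof of \cite[Proposition 1]{CM} applies under \eqref{H} with the exponent $c\beta(t)$, because $\psi_t\ge c\beta(t)\psi_T$. For $s=1$, the operator $\T(t)$ on $L^2_\mu$ is the second quantization of an invertible strict contraction, see \cite{CG}. Its singular values on the $k$th Wiener chaos lie between $\e^{-Ck}$ and $\e^{-ck}$, with constants depending on $t>0$. H\"older's inequality then gives logarithmic convexity.
\end{remark}

\begin{remark}
Backward uniqueness holds with or without \eqref{P}. Indeed, $u(T)=0$ gives $\mu_T*u_0=0$, and Proposition \ref{propconv} then gives $u(t)=0$ for all $t\in(0,T]$.
\end{remark}

\section{Stability estimates in the space \texorpdfstring{$L^2_\mu(\R^N)$}{L2}}\label{sec4}
Let $\omega\subset\R^N$ be measurable and $M>0$. We write
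$$\mathcal O(u_0)=\|u\|_{L^2(0,T;L^2(\omega,\d\mu))}.$$
As in \cite{CM}, we use two kinds of admissible sets:
\begin{align*}
\mathcal I_M^1&=\{u_0\in L^2_\mu:\|u_0\|_\mu+\|\nabla u_0\|_\mu\le M\},\\
\mathcal I_M^{\mathcal A}&=\{u_0\in D(\mathcal A):\|u_0\|_\mu+\|\mathcal Au_0\|_\mu\le M\}.
\end{align*}
The inverse problem is \emph{stable} on such a set if, for sequences $(f_k)$ in it, $\mathcal O(f_k)\to0$ implies $\|f_k\|_\mu\to0$. It is \emph{logarithmically stable} if there are $K,\alpha>0$ such that
\begin{equation}\label{log}
\|u_0\|_\mu\le\frac{K}{|\log\mathcal O(u_0)|^\alpha}
\end{equation}
for all $u_0$ in the set with $\mathcal O(u_0)$ sufficiently small.

\begin{definition}
For $L>0$ and $x\in\R^N$, let $\mathcal R_x=x+[-\frac L2,\frac L2)^N$.
\begin{itemize}
\item[(i)] The set $\omega$ is \emph{thick} if there are $L,\lambda>0$ with $|\omega\cap\mathcal R_x|\ge\lambda$ for all $x$.
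\item[(ii)] It is \emph{integrally thick} on $(0,T)$ if there are $L,\lambda>0$ with
$$\int_0^T|\e^{tB}\omega\cap\mathcal R_x|\,\d t\ge\lambda\qquad\text{for all } x\in\R^N.$$
\end{itemize}
\end{definition}

We recall the propagation of smallness from measurable sets. The form below follows from \cite{Ve} (see also \cite[Theorem 4]{AEWZ}) and Cauchy's estimates.

\begin{lemma}\label{lemprop}
Let $L,\lambda>0$. There are $C,R_0>0$ and $\vartheta\in(0,1)$ such that, for every entire function $F$ on $\mathbb C^N$ and every measurable $E\subset\mathcal R_0$ with $|E|\ge\lambda$,
$$\sup_{\mathcal R_0}|F|\le C\|F\|_{L^2(E)}^\vartheta\sup_{|z|\le R_0}|F(z)|^{1-\vartheta}.$$
\end{lemma}

To reach larger real balls, apply Hadamard's three circles theorem to $z\mapsto F(\frac L4(z+z^{-1})e)$, where $e\in\R^N$ is a unit vector. With the radii $1$, $8R/L$ and $(8R/L)^2$, this gives
\begin{equation}\label{three}
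\sup_{y\in\R^N,\,|y|\le R}|F(y)|^2\le\sup_{\mathcal R_0}|F|\,\sup_{|z|\le32R^2/L}|F(z)|,\qquad R\ge L.
\end{equation}

\begin{theorem}\label{thmst}
Let $\frac12<s<1$ and assume \eqref{H}. The following are equivalent:
\begin{itemize}
\item[(a)] the inverse problem is stable on $\mathcal I^1_M$;
\item[(b)] it is logarithmically stable on $\mathcal I^1_M$;
\item[(c)] condition \eqref{P} holds and $\omega$ is integrally thick on $(0,T)$.
\end{itemize}
The implication from \textup{(a)} to \textup{(c)} holds for all $0<s<1$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Write $v(t)=\mu_t*u_0$ and $\omega_t=\e^{tB}\omega$. Under \eqref{P}, Lemma \ref{lemper} gives
\begin{equation}\label{obs}
\mathcal O(u_0)^2\asymp\int_0^T\int_{\omega_t}|v(t)|^2\,\d\mu\,\d t.
\end{equation}

\emph{(a) implies (c).} Suppose that \eqref{P} fails, and let $0<h<T$. Apply Theorem \ref{thmlc}(ii) with the times $h/2$ and $h$. Since the semigroup is contractive, $\limsup_k\mathcal O(f_k)^2\le h$. Also $\frac M2f_k\in\mathcal I_M^1$ for large $k$. As $h$ is arbitrary, (a) fails. So (a) implies \eqref{P}.

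Next, fix a smooth function $\varphi\ne0$ supported in the unit ball, and take $u_0=\rho(x_0)^{-1/2}\varphi(\cdot-x_0)$. By \eqref{rho}, $\|u_0\|_\mu\asymp1$ and $\|\nabla u_0\|_\mu\le C$, uniformly in $x_0$. Thus (a) gives $\mathcal O(u_0)^2\ge c_0>0$ for all $x_0$.

Split $\mu_t$ into its restrictions to $\{|y|\le R\}$ and $\{|y|>R\}$. The first part of $v(t)$ is bounded by $C\rho(x_0)^{-1/2}$ and vanishes for $|x-x_0|>R+1$. The second part is estimated by \eqref{cs} and \eqref{comp}. We obtain
$$c_0\le C_R\int_0^T\big|\omega_t\cap\{|x-x_0|\le R+1\}\big|\,\d t+C\sup_{t\le T}\mu_t(\{|y|>R\}).$$
For large $R$, the last term is less than $c_0/2$. Hence $\omega$ is integrally thick.

\emph{(c) implies (b).} We reconstruct a regularization of $u_0$ on each cube from the solution at a time that depends on the cube. In Steps 1 to 3, we assume that $u_0$ is bounded.

\emph{Step 1: choice of times.} Let $j\in L\mathbb Z^N$ and $t_1=\lambda/(3L^N)$. The times $t\in[t_1,T]$ with $|\omega_t\cap\mathcal R_j|\ge\lambda/(3T)$ form a set of measure at least $t_1$. Choose such a time $\tau_j$ with
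$$d_j^2:=\int_{\omega_{\tau_j}\cap\mathcal R_j}|v(\tau_j)|^2\,\d x\le C\int_0^T\int_{\omega_t\cap\mathcal R_j}|v(t)|^2\,\d x\,\d t.$$
Put $H_j^2=(\rho*|u_0|^2)(j)$. By \eqref{obs} and \eqref{rho},
\begin{equation}\label{sums}
\sum_j\rho(j)d_j^2\le C\,\mathcal O(u_0)^2,\qquad\sum_j\rho(j)H_j^2\le C\int|u_0|^2(\rho*\rho)\,\d x\le C\|u_0\|_\mu^2.
\end{equation}

\emph{Step 2: local estimates.} Proposition \ref{proprho} gives $\mu_{\tau_j}\le C\mu$. By Jensen's inequality, \eqref{rho} and Lemma \ref{lement}, for $y\in\R^N$ and $z\in\mathbb C^N$,
$$|v(\tau_j,j+y)|\le C(1+|y|)^{n/2}H_j,\qquad|v(\tau_j,j+z)|\le C\e^{C|z|^{2q}}H_j.$$
Let $R\ge\max(1,L)$. We use the first bound for $|y|>R$. For $|y|\le R$, we combine the second bound with Lemma \ref{lemprop} and \eqref{three}. This yields
\begin{equation}\label{loc}
\int\e^{-|y|}|v(\tau_j,j+y)|\,\d y\le\e^{CR^{4q}}d_j^{\vartheta/2}H_j^{1-\vartheta/2}+C\e^{-R/2}H_j.
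\end{equation}

\emph{Step 3: inversion of the small jumps.} Let $0<h\le1$ and $f=\e^{h\Delta}u_0$. By \eqref{large}, we can fix $R_1$, independent of $h$ and $u_0$, such that
$$|\e^{\mathcal L_t^{R_1}}f-f|\le\Phi:=\sum_{k\ge1}\frac{\eta_{R_1}^{*k}*|f|}{k!},\qquad\|\Phi\|_\mu\le\frac12\|f\|_\mu.$$
The function $\Phi$ does not depend on $t$. This is what permits a different time on each cube.

Let $\mathcal K_t$ be the inverse Fourier transform of $\exp(-h|\xi|^2+\psi_t^{R_1}(\xi))$. Then $\mathcal K_t*v(t)=\e^{\mathcal L_t^{R_1}}f$. The function $\psi_t^{R_1}$ is entire, and for real $\xi,\xi'$ with $|\xi'|\le1$,
$$|\psi_t^{R_1}(\xi+\mathrm i\xi')|\le C\int_{|y|\le R_1}\big(\min(1,|\xi|^2|y|^2)+|y|^2\big)\,\d m\le C(1+|\xi|^{2s}).$$
Shifting the contour gives $|\mathcal K_t(x)|\le\exp(Ch^{-p}-|x|)$, where $p=\frac s{1-s}$. Thus, for $x\in\mathcal R_j$,
$$|f(x)|\le\Phi(x)+\e^{Ch^{-p}}\int\e^{-|y|}|v(\tau_j,j+y)|\,\d y.$$
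We take the $L^2_\mu$-norm and absorb $\Phi$. By \eqref{loc}, \eqref{sums} and H\"older's inequality,
$$\|\e^{h\Delta}u_0\|_\mu\le\e^{Ch^{-p}}\Big(\e^{CR^{4q}}\mathcal O(u_0)^{\vartheta/2}\|u_0\|_\mu^{1-\vartheta/2}+\e^{-R/2}\|u_0\|_\mu\Big).$$
By density, this holds for all $u_0\in L^2_\mu$.

\emph{Step 4: optimization.} By \eqref{rho}, $\|u_0(\cdot-y)-u_0\|_\mu\le C|y|(1+|y|)^{n/2}\|\nabla u_0\|_\mu$. Hence $\|u_0-\e^{h\Delta}u_0\|_\mu\le C\sqrt h\,\|\nabla u_0\|_\mu$. Take $R=C'h^{-p}$ with $C'$ large. For $u_0\in\mathcal I_M^1$, we get
$$\|u_0\|_\mu\le C\sqrt h+\e^{Ch^{-4pq}}\,\mathcal O(u_0)^{\vartheta/2},\qquad0<h\le1.$$
If $\mathcal O(u_0)=0$, let $h\to0$. If $\mathcal O(u_0)$ is small and positive, choose $h$ so that $Ch^{-4pq}=\frac\vartheta4|\log\mathcal O(u_0)|$. This proves \eqref{log} with $\alpha=1/(8pq)$.
\end{proof}

Without \eqref{P}, even $\omega=\R^N$ gives no stability on $\mathcal I^1_M$. The situation is different on $\mathcal I_M^{\mathcal A}$, because a bound on $\mathcal Au_0$ prevents an immediate loss of norm.

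\begin{theorem}\label{thmdom}
Let $\frac12<s<1$, assume \eqref{H}, and let $\omega$ be thick. Then the inverse problem is logarithmically stable on $\mathcal I_M^{\mathcal A}$, whether or not \eqref{P} holds.
\end{theorem}

\begin{proof}
Let $0<t\le1$ and $j\in L\mathbb Z^N$, and first take $u_0$ bounded. By \eqref{mehler} and Lemma \ref{lement},
$$\sup_{|z|\le R_0}|u(t,j+z)|^2\le\e^{Ct^{-aq}}\inf_{\mathcal R_j}\T(t)|u_0|^2.$$
Since $\rho\asymp\rho(j)$ on $\mathcal R_j$, Lemma \ref{lemprop} gives
$$\int_{\mathcal R_j}|u(t)|^2\d\mu\le\e^{Ct^{-aq}}\Big(\int_{\omega\cap\mathcal R_j}|u(t)|^2\d\mu\Big)^\vartheta\Big(\int_{\mathcal R_j}\T(t)|u_0|^2\,\d\mu\Big)^{1-\vartheta}.$$
We sum over $j$, using H\"older's inequality and the invariance of $\mu$:
$$\|u(t)\|_\mu\le\e^{Ct^{-aq}}\|u(t)\|_{L^2(\omega,\d\mu)}^\vartheta\|u_0\|_\mu^{1-\vartheta}.$$
This extends to all $u_0\in L^2_\mu$.

Now let $u_0\in\mathcal I^{\mathcal A}_M$ and $0<h\le\min(1,T)$. There is $t\in[h/2,h]$ with $\|u(t)\|_{L^2(\omega,\d\mu)}\le\sqrt{2/h}\,\mathcal O(u_0)$. Also $\|u(t)-u_0\|_\mu\le Mh$. Therefore
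$$\|u_0\|_\mu\le Mh+\e^{Ch^{-aq}}\mathcal O(u_0)^\vartheta.$$
Optimizing in $h$ as before gives \eqref{log} with $\alpha=1/(aq)$.
\end{proof}

\section{Lack of analyticity and rate of decay}\label{sec5}
Let $\mathcal Pf=\int f\,\d\mu$ and $b=\min\{-\operatorname{Re}z:z\in\sigma(B)\}$. Let $\theta(t)\in(0,1]$ be the smallest constant such that $(\e^{tB})_*m\le\theta(t)m$. Equivalently, $\theta(t)^{1/2}$ is the norm of $U_t$ on $L^2_m$.

We will use the inequality of Dembo, Kagan and Shepp \cite{DKS}; see \cite[Corollary 1.7]{CC} for its vector form. If $Y_j$ are the partial sums of independent identically distributed random vectors, and $f(Y_k)$ is square integrable with mean zero, then
\begin{equation}\label{dks}
\E\big|\E[f(Y_k)\mid Y_j]\big|^2\le\frac jk\,\E|f(Y_k)|^2,\qquad1\le j\le k.
\end{equation}

\begin{theorem}\label{thmdec}
Let $0<s<1$ and assume \eqref{H}. In the operator norm of $L^2_\mu$,
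\begin{equation}\label{norm}
\|\T(t)-\T(t')\|\ge\|\T(t)-\mathcal P\|=\theta(t)^{1/2}>0,\qquad t,t'>0,\quad t\ne t'.
\end{equation}
In particular, the semigroup is not analytic. If \eqref{P} fails, then $\|\T(t)-\mathcal P\|=1$ for all $t>0$. If \eqref{P} holds, then $\lim_{t\to\infty}\frac1t\log\|\T(t)-\mathcal P\|=-\frac12\max(\gamma_0,0)$, where
$$\gamma_0=(r+2s)\,b+\frac1{t_0}\log\big|\det(\e^{t_0B}\rvert_V)\big|.$$
\end{theorem}

\begin{proof}
Lemma \ref{lemfar} gives $\|\T(t)-\mathcal P\|\ge\|U_t\|$ and $\|\T(t)-\T(t')\|\ge\|U_t-U_{t'}\|$. The norm of $U_t$ can be approached with indicator functions $\varphi$ of arbitrarily small sets in a compact subset of $\R^N\setminus\{0\}$. The flow has no periodic points there, so we can arrange that $U_t\varphi$ and $U_{t'}\varphi$ have disjoint supports. Thus $\|U_t-U_{t'}\|\ge\|U_t\|$.

For the upper bound, let $\theta(t)\le j/k\le1$ and $\mathcal Pf=0$. Put $F=\mu[(1-\frac jk)m]*f$. By \eqref{split},
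$$\T(t)f(x)=\Big(\mu\big[\tfrac jkm-(\e^{tB})_*m\big]*F\Big)(\e^{tB}x).$$
Jensen's inequality and \eqref{dks}, for increments of law $\mu[m/k]$, give
$$\|\T(t)f\|_\mu^2\le\int|F|^2\,\d\mu[\tfrac jkm]\le\frac jk\|f\|_\mu^2.$$
This proves \eqref{norm}. If \eqref{P} fails, the proof of Theorem \ref{thmlc}(ii), with any $T>t$, shows that $\theta(t)=1$.

Assume \eqref{P}. Since $\theta$ is nonincreasing and submultiplicative, $\gamma=-\lim\frac1t\log\theta(t)$ exists in $[0,\infty]$. For integers $k\ge1$, define
$$F_k(x)=\big|\det(\e^{t_0B}\rvert_V)\big|^{-k}\Big(\frac{|x|}{|\e^{-kt_0B}x|}\Big)^{r+2s}.$$
By \eqref{nu}, $(\e^{kt_0B})_*\nu\asymp F_k\nu$ uniformly in $k$. The Kalman condition gives $\|\e^{kt_0B}\rvert_V\|\asymp\|\e^{kt_0B}\|$. Hence
$$\sup_{V\setminus\{0\}}F_k=\exp\big(-(\gamma_0+o(1))kt_0\big).$$
By the definition of $m$, we have $\theta(kt_0)\le C\sup_{V\setminus\{0\}}F_k$. So $\gamma\ge\max(\gamma_0,0)$.

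Conversely, suppose that $\gamma>0$, and choose $t_1$ with $\theta(t_1)\le\frac12$. Then $m\le2m_{t_1}$ by \eqref{split}. We have $F_k(\e^{\tau B}x)\asymp F_k(x)$ uniformly in $k$ and $|\tau|\le t_1$. Therefore
$$cF_k\,m_{t_1}\le(\e^{kt_0B})_*m_{t_1}\le\theta(kt_0)\,m\le2\theta(kt_0)\,m_{t_1}.$$
The function $F_k$ is continuous, and the support of $m_{t_1}$ contains $V\setminus\{0\}$. Thus $\sup_{V\setminus\{0\}}F_k\le C\theta(kt_0)$, which gives $\gamma\le\gamma_0$.
\end{proof}

\begin{remark}
The equality in \eqref{norm} is a multidimensional form of known maximal correlation formulas for stable variables, see \cite{BDK,CC}. The point here is the evaluation of $\theta$. For positive definite $Q$, we get $\gamma_0=(N+2s)b+\operatorname{tr}B$. In Example \ref{exk}, the norm $\|\T(t)-\mathcal P\|$ has the exponential rate $s\zeta$ when all modes are underdamped with commensurable frequencies. In every other case it equals $1$ for all $t>0$.
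\end{remark}

\section{Conclusion and final comments}
Under \eqref{H}, the fractional Ornstein-Uhlenbeck semigroup is not analytic on $L^2_\mu$, which answers the question raised in \cite{CM}. Logarithmic convexity nevertheless holds for every positive definite $Q$, and in general it is equivalent to the periodicity of $\operatorname{Ran}Q$ under the drift. For $s>\frac12$, the same condition and integral thickness together characterize stability for data bounded in $H^1_\mu$. For $s>\frac12$ and data bounded in $D(\mathcal A)$, thick sets always suffice.

Three questions are not settled here. The exponents obtained in \eqref{log} have not been optimized. For $s\le\frac12$, we have proved only that condition (c) of Theorem \ref{thmst} is necessary, since sufficiency relies on Lemma \ref{lement}. Finally, Theorem \ref{thmdom} gives a sufficient condition on $\omega$ for the class $\mathcal I_M^{\mathcal A}$, and a characterization for that class remains to be found.

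\end{document}
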